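# Learning Bounded Tree-width Bayesian Networks with an Optimal Number of Integer Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal Bayesian network with $n$ nodes and tree-width at most $k$ can be found by integer linear programming. The known programs have at least quadratically many integer variables and at least cubically many constraints. We give a program with $O(n\log n)$ binary variables for every $k$. For constant $k$, its size is nearly linear in the size of the input. We also show that this number of integer variables is optimal. More generally, for every fixed $k\ge2$, the worst-case number of integer variables needed in a program with $m$ inequalities is $\Theta(n\log(n/\log m))$, for all $m$ from a polynomial in $n$ up to $2^{\delta n}$, where $\delta>0$ is a constant. The lower bound is unconditional and allows integer variables of unbounded range.

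## 1 INTRODUCTION

A *Bayesian network* describes a probability distribution by a directed acyclic graph (DAG) and a conditional distribution at each node. The cost of exact inference in the network is governed by its *tree-width*. A modeler who needs fast inference therefore asks for the best-scoring DAG among those of tree-width at most $k$.

Korhonen and Parviainen (2013) showed that this problem is NP-hard and solved it by dynamic programming in time $3^nn^{k+O(1)}$. Parviainen, Farahani and Lagergren (2014) cast it as an integer linear program (ILP). Their program has a binary variable for each candidate parent set and each ordered pair of nodes, and it has exponentially many constraints. Berg et al. (2014) gave a MaxSAT encoding. Nie et al. (2014) obtained a polynomial-size ILP from elimination orders. They identified its $\Theta(n^3)$ constraints as the bottleneck and expected little room for improvement.

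There is also work on how few integer variables a small program can have. Cevallos et al. (2018) proved that matchings, cuts and traveling salesman tours need $\Omega(n/\log n)$. Schade et al. (2024) proved a bound of $\Omega(n/\log^2n)$ for stable sets and knapsacks. These bounds are sublinear, and they miss the known upper bounds by logarithmic factors. We know of no such result for Bayesian networks.

In this paper we determine the number of integer variables needed to learn bounded tree-width networks, up to a constant factor. Table 1 summarizes the results.

**Table 1:** Programs for constant $k\ge2$. Here $F$ is the total number of candidate parent sets.

| Program | Integer variables | Constraints |
|---|---|---|
| Parviainen et al. (2014) | $F+\Theta(n^2)$ | $\Theta(2^n)$ |
| Nie et al. (2014) | $F+\Theta(n^2)$ | $\Theta(F+n^3)$ |
| Theorem 1 | $O(n\log n)$ | $O(F\log n+n\log^2n)$ |
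| Theorem 2 | $O(n\log(2n/\log m))$ | any $m$ from $n^{O(1)}$ to $2^n$ |
| Any program, in the worst case (Theorem 3) | $\Omega(n\log(n/\log m))$ | any $m\le2^{\delta n}$ |

Thus the $O(n\log n)$ variables of Theorem 1 cannot be reduced to $o(n\log n)$, even with $2^{n^{0.99}}$ constraints.

Section 2 fixes the definitions. Section 3 describes graphs of bounded tree-width by short certificates, and Section 4 turns such certificates into programs. Section 5 proves the lower bound, and Section 6 discusses limitations. Logarithms are to base 2.

## 2 PRELIMINARIES

### 2.1 Bayesian Networks

Let $N=[n]=\{1,\dots,n\}$. For a DAG $A$ on $N$, write $A_v$ for the parent set of $v$, and call $A_v\cup\{v\}$ the *family* of $v$. Each node has a list $\mathcal F_v$ of candidate parent sets with local scores $f(v,S)$. The score of $A$ is $\sum_vf(v,A_v)$.

We put $F=\sum_v|\mathcal F_v|$. We let $\mathcal E$ be the set of pairs of nodes that lie together in some set $S\cup\{v\}$ with $S\in\mathcal F_v$.

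### 2.2 Tree-width

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The graph has *tree-width* at most $k$ if it has a decomposition with bags of size at most $k+1$. The tree-width of a DAG is that of its *moralized graph*, the union of the cliques on its families.

We use the following standard facts (see Bodlaender, 1998).

- Tree-width does not increase under taking minors, and a clique on $k+2$ vertices has tree-width $k+1$.
- Gluing two graphs of tree-width at most $k$ along a clique preserves this bound.
- Every tree decomposition of a graph on $w$ vertices has a bag whose removal leaves two mutually nonadjacent parts, each of size at most $2w/3$.
- A graph with more than $k$ vertices has tree-width at most $k$ exactly when it is a spanning subgraph of a *$k$-tree*. A $k$-tree is grown from a $(k+1)$-clique by repeatedly joining a new vertex to a $k$-clique.

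### 2.3 Problem Statement

Let $1\le k<n$. A DAG $A$ is *feasible* if it has tree-width at most $k$ and $A_v\in\mathcal F_v$ for all $v$. We may assume that all candidate parent sets have size at most $k$.

**Problem 1** *Find a feasible DAG of maximum score.*

Encode $A$ by the vector $z^A$, where $z^A_{Sv}=1$ if $A_v=S$ and $z^A_{Sv}=0$ otherwise. A *formulation* is a system of linear equations and inequalities in the variables $z_{Sv}$ and any auxiliary variables, some of the variables being required to be integers, such that

1. for every feasible $A$, some solution has $z=z^A$, and
2. in every solution, $z$ is a convex combination of vectors $z^A$ with $A$ feasible.

Maximizing $\sum f(v,S)z_{Sv}$ over a formulation gives the optimum of Problem 1, whatever the scores. The system may depend on $n$, $k$ and the lists $\mathcal F_v$.

The *size* of a formulation is its number of inequalities. Our lower bound leaves equations and continuous variables free of charge. Our upper bounds count these as well.

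## 3 BOUNDING TREE-WIDTH

The earlier programs store a triangulated graph edge by edge and test every triple of nodes.¹ We store only how each bag arises from a neighboring bag.

A *slot tree* consists of maps $p:N\to N\cup\{0\}$ and $c:N\to\{0,\dots,k\}$, such that iterating $p$ leads from every node to $0$. Each node has $k+1$ slots. Their contents are defined by $a_{0i}=0$ and
$$a_{vi}=\begin{cases}v&\text{if }i=c(v),\\ a_{p(v)i}&\text{otherwise.}\end{cases}$$
The bag of $v$ is $B_v=\{a_{v0},\dots,a_{vk}\}\setminus\{0\}$. In the *graph* of the slot tree, distinct nodes $u,v$ are adjacent when $u\in B_v$ or $v\in B_u$.

**Lemma 1** *A graph on $N$ has tree-width at most $k$ if and only if it is a subgraph of the graph of a slot tree.*

*Proof.* In a slot tree, $u\in B_v$ and $u\ne v$ imply $u\in B_{p(v)}$. Since $B_0$ is empty, following $p$ from any bag containing $u$ leads to $B_u$ through bags containing $u$. Hence the bags form a tree decomposition.

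Conversely, consider a $k$-tree with initial clique $v_1,\dots,v_{k+1}$. Put $p(v_i)=v_{i-1}$ and $c(v_i)=i-1$, where $v_0=0$. We maintain that every $k$-clique built so far lies in a bag of size $k+1$. When $v$ is joined to a $k$-clique $C$ lying in such a bag $B_u$, put $p(v)=u$ and let $c(v)$ be the slot that holds the node of $B_u\setminus C$. Then $B_v=C\cup\{v\}$, which accounts for the new edges and contains the new $k$-cliques. □

Copying the slots of $p(v)$ to $v$ seems to need constraints for every possible value of $p(v)$. We avoid this with a generalized connection network, as in Thompson (1978).

A *copy network* is an acyclic graph with inputs $0,1,\dots,n$. Every other vertex $g$ is a *switch* with two predecessors $g^0,g^1$. Certain switches $o(1),\dots,o(n)$ are the outputs. Choose one predecessor at every switch. Walking backwards from $o(v)$ along these choices ends at an input $p(v)$, and we say that the choices *realize* $p$.

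**Lemma 2** *There is a copy network with $O(n\log n)$ switches that can realize every map $p:N\to N\cup\{0\}$.*

*Proof.* Let $n'$ be the least power of two exceeding $n$. The network of Beneš (1964) realizes every permutation of $n'$ wires with $O(n'\log n')$ switches. Take two such networks, and feed the surplus wires of the first from input $0$. Connect them by a row of switches, in which position $i$ copies either wire $i$ of the first network or position $i-1$ of the row.

Given $p$, assign the nodes to positions so that nodes with the same value of $p$ form a block. The first network moves each required input to the start of its block. The row copies it along the block. The second network moves the position of $v$ to $o(v)$. □

¹ We do not rely on the root graphs of Parviainen et al. (2014). The proof that these are acyclic applies their density condition to sets containing roots, although the condition is imposed only on subsets of $N$. This matters for $k=4$. Let $N=\mathbb Z_{10}$, and give node $i$ the children $i+1,i+2,i+3$ and one fixed root. There are 30 arcs within $N$, and deleting $j\le5$ nodes removes at least $6j-\binom j2\ge4j$ of them. All five conditions of a root graph hold, yet there is a directed cycle.

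## 4 INTEGER LINEAR PROGRAM

### 4.1 A Compact Program

Let $\ell=\lceil\log(n+1)\rceil$. Let $\beta_j(u)$ be the $j$th bit of the number $u$, counted from the least significant. Below, $i$ ranges over $\{0,\dots,k\}$ and $j$ over $[\ell]$.

There are three kinds of binary variables: a setting $s_g$ for each switch of Lemma 2, the bits $e_{vj}$ of the slot number $c(v)$, and the bits $r_{vj}$ of the rank of $v$ in a topological order.

All other variables are continuous and lie in $[0,1]$. Each vertex $g$ of the copy network, inputs included, carries a vector $w_g=(h_g,(a_{gij})_{i,j})$. This vector holds a depth and the bits of $k+1$ slots. The variable $c_{vi}$ indicates that $c(v)=i$. For $\{u,v\}\in\mathcal E$, the variable $y_{viu}$ certifies that slot $i$ of $v$ holds $u$, and the variables $t_{uvj}$ compare the ranks of $u$ and $v$.

We maximize $\sum_{v,S}f(v,S)z_{Sv}$ subject to the constraints below. They are imposed for all switches $g$, all nodes $v$ and all $i,j$. Constraints (7)–(9) are imposed for all ordered pairs $(u,v)$ with $\{u,v\}\in\mathcal E$. Absolute values are taken coordinatewise.

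$$w_0=0,\qquad h_v=h_{o(v)}+1/n,\tag{1}$$
$$|w_g-w_{g^0}|\le s_g,\qquad|w_g-w_{g^1}|\le1-s_g,\tag{2}$$
$$\sum_ic_{vi}=1,\qquad\sum_i\beta_j(i)c_{vi}=e_{vj},\tag{3}$$
$$|a_{vij}-\beta_j(v)|\le1-c_{vi},\qquad|a_{vij}-a_{o(v)ij}|\le c_{vi},\tag{4}$$
$$\sum_{u:\beta_j(u)=1}y_{viu}\le a_{vij},\qquad\sum_{u:\beta_j(u)=0}y_{viu}\le1-a_{vij},\tag{5}$$
$$\sum_{S\in\mathcal F_v}z_{Sv}=1,\tag{6}$$
$$\sum_{(S,x):\,u,v\in S\cup\{x\}}z_{Sx}\le n\sum_i(y_{viu}+y_{uiv}),\tag{7}$$
$$t_{uv0}=0,\qquad t_{uvj}\le\min\{1-r_{uj}+r_{vj},\ 1-r_{uj}+t_{uv,j-1},\ r_{vj}+t_{uv,j-1}\},\tag{8}$$
$$\sum_{S\in\mathcal F_v:\,u\in S}z_{Sv}\le t_{uv\ell}.\tag{9}$$

**Theorem 1** *For all $n$, $k$ and candidate lists, (1)–(9) is a formulation with $O(n\log n)$ binary variables. Its total number of variables and constraints is*
$$O\big(F+(k+\log n)|\mathcal E|+kn\log^2n\big).$$
*For constant $k$ this is $O(F\log n+n\log^2n)$.*

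*Proof.* The counts follow from Lemma 2 and from $|\mathcal E|\le\binom{k+1}2F$.

Consider a solution, and let $p$ be the map realized by $s$. By (2), $w_{o(v)}=w_{p(v)}$. By (1), $h_v>h_{p(v)}$, so iterating $p$ leads to $0$. By (3), $c_{vi}>0$ only if the bits of $i$ are the $e_{vj}$. Hence $c_{vi}=1$ for exactly one index $i=c(v)$, and $(p,c)$ is a slot tree. By (4) and induction on depth, $a_{vij}=\beta_j(a_{vi})$. By (5), $y_{viu}>0$ implies $a_{vi}=u$.

Constraint (8) forces $t_{uvj}=0$ if $r_{uj}>r_{vj}$, and $t_{uvj}\le t_{uv,j-1}$ if $r_{uj}=r_{vj}$. Thus $t_{uv\ell}>0$ implies that $u$ has smaller rank than $v$.

Now let each node $v$ independently choose the parent set $S$ with probability $z_{Sv}$. By (9), every outcome is acyclic. By (7), its moralized graph lies in the graph of the slot tree. So every outcome is feasible by Lemma 1, and $z$ is the mean of the outcomes.

Conversely, given a feasible DAG, take a topological order, a slot tree from Lemma 1 and switch settings from Lemma 2. Let $h_v$ be the depth of $v$ divided by $n$. Let $t_{uvj}$ indicate that the lowest $j$ bits of the rank of $u$ form a smaller number than those of $v$. With the other variables at their intended values, all constraints hold. □

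The program can be used as an anytime method. From any solution, choose for each node its best parent set with $z_{Sv}>0$. This gives a feasible DAG whose score is at least the objective value.

### 4.2 Trading Integer Variables for Constraints

In this subsection $k$ is fixed, and hidden constants may depend on it. We split the network recursively along separators. The upper levels of the recursion are encoded by binary variables, and the lower levels by linear constraints. The candidate lists are ignored until the end.

A *task* consists of a node set $W$, a set $I\subseteq W$, a *boundary* $B\subseteq W$, a graph $J$ on $B$ and a linear order $\prec$ on $B$. An *answer* assigns to every $v\in I$ a parent set in $W\setminus\{v\}$, subject to two conditions. The union of $J$ and the cliques on these families must have tree-width at most $k$. The arcs together with $\prec$ must be acyclic. The *root task* has $W=I=N$ and $B=\emptyset$, so its answers are the DAGs of tree-width at most $k$.

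A *split* of a task consists of

- sets $W_1\cup W_2=W$, each of size at most $3|W|/4$, such that $Z=W_1\cap W_2$ has at most $k+1$ nodes and every edge of $J$ lies in $W_1$ or $W_2$;
- a partition of $I$ into $I_1\subseteq W_1$ and $I_2\subseteq W_2$;
- a linear order $\prec'$ on $B\cup Z$ that extends $\prec$.

Subtask $i$ has the sets $W_i$ and $I_i$ and the boundary $(B\cup Z)\cap W_i$. Its graph is the restriction of $J$ together with a clique on $Z$, and its order is the restriction of $\prec'$. A task has $2^{O(|W|)}$ splits.

**Lemma 3** *If $|W|\ge12(k+1)$, the answers to a task are exactly the unions of answers to the two subtasks of a split.*

*Proof.* Given an answer, take a decomposition of its graph with bags of size at most $k+1$. Choose a bag $Z$ that separates two parts of size at most $2|W|/3$, and add $Z$ to both parts to obtain $W_1,W_2$. Every family is a clique, so it lies in $W_1$ or $W_2$. Partition $I$ accordingly. Take $\prec'$ from a topological order of the arcs together with $\prec$. Since $Z$ is a bag, making it a clique preserves the tree-width bound. Hence both halves are answers.

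Conversely, take answers to the two subtasks. Their graphs are glued along the clique $Z$, so the union has tree-width at most $k$. Suppose that the arcs and $\prec'$ form a cycle. All arcs at a node outside $B\cup Z$ come from one answer, so the cycle must meet $B\cup Z$. Cut it at its nodes in $B\cup Z$. Each piece is a pair of $\prec'$ or a path within one answer. Thus each piece goes strictly upward in $\prec'$, which is impossible. □

**Theorem 2** *For every fixed $k$ there is a constant $a$ with the following property. For all candidate lists and all $m$ with $n^a\le m\le2^n$, there is a formulation of size at most $m$ with $O(n\log(2n/\log m))$ binary variables.*

*Proof.* Let $P(\tau)$ be the convex hull of the vectors of the answers to a task $\tau$. By Balas (1979), the convex hull of a union of polytopes has a linear description, with auxiliary continuous variables, whose size is linear in the total size of their descriptions. So by Lemma 3, the polytopes of tasks with at most $w$ nodes have descriptions of size $T(w)\le2^{O(w)}T(3w/4)$. This gives $T(w)=2^{O(w)}$.

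Let $n$ be large and $\sqrt n\le s\le n$. A *plan* is obtained from the root task by recursively splitting every task with more than $s$ nodes. It has $O(\log(2n/s))$ levels. Each level multiplies the total number of nodes in the tasks by at most $1+(k+1)/s$, so this total remains $O(n)$. A plan can therefore be written with $O(n\log(2n/s))$ bits. These bits are our binary variables.

A plan has $O(n)$ leaves, each with at most $s$ nodes and $O(\log n)$ boundary nodes. Renumber the nodes of each leaf as $1,2,\dots$ in increasing order. The resulting task is the *type* of the leaf. There are $2^{O(s+\log^2n)}=2^{O(s)}$ types. For each leaf index $l$ and each type $\tau$ that has an answer, introduce a continuous vector $\zeta^{l\tau}\in P(\tau)$.

A Boolean circuit of size $2^{O(s)}$ checks that the bits describe a plan in which every leaf has an answer. The circuit also computes indicators $\alpha(l,\tau,S',v',S,v)$, which say that leaf $l$ has type $\tau$ and that its renumbering takes $(S,v)$ to $(S',v')$. Require the check to succeed, and for $|S|\le k$ put
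$$z_{Sv}=\sum_{l,\tau,S',v'}\alpha(l,\tau,S',v',S,v)\,\zeta^{l\tau}_{S'v'}.$$
For $\alpha\in\{0,1\}$ and $\zeta\in[0,1]$, the product $\xi=\alpha\zeta$ is expressed by $0\le\xi\le\alpha$ and $\zeta+\alpha-1\le\xi\le\zeta$. The same inequalities express AND gates, and NOT gates are linear. No further integer variables are needed.

For a fixed plan, $z$ ranges over the product of the polytopes of its leaves. By Lemma 3, we have a formulation for all DAGs of tree-width at most $k$. Setting $z_{Sv}=0$ for $S\notin\mathcal F_v$ restricts it to the feasible ones.

The size is at most $2^{a's}$ for some constant $a'\ge1$. If $\log m\ge a'\sqrt n$, take $s=(\log m)/a'$. Otherwise, and for bounded $n$, use Theorem 1. □

## 5 A MATCHING LOWER BOUND

The proof has three ingredients. First, with $d$ integer variables, a single value of these variables approximately represents a $2^{-O(d)}$ fraction of any given set of DAGs. Second, within a suitable set of DAGs, every fraction this large nearly contains all matchings of any small hypergraph of bounded degree. Third, a particular such hypergraph is hard for linear programs, even approximately. Section 5.4 combines them. Symbols introduced inside a proof are local to that proof.

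### 5.1 Fixing the Integer Variables

For binary variables, the first step is the pigeonhole principle. For general integer variables, the reduction of Cevallos et al. (2018) loses a factor $d^{O(d)}$, which is too much here. A single-exponential dependence on $d$ has recently been achieved for solving integer programs (arXiv:2612.22721). We give a direct proof of the statement we need. It combines the parity argument familiar from Doignon's theorem (1973) with the regions of Macbeath (1952).

**Lemma 4** *Let $X$ be a finite nonempty set, let $\sigma:X\to\mathbb Z^d$ and $K=\operatorname{conv}\sigma(X)$, and let $p\ge2$ be an integer. There are $\omega\in\mathbb Z^d$ and $Y\subseteq X$ with $|Y|\ge\frac12(64p^2)^{-d}|X|$ such that*
$$\omega\in(1-1/p)\,\sigma(x)+K/p\qquad\text{for all }x\in Y.$$

*Proof.* Consider weights $\mu(x,u)\ge0$ on the pairs with $x\in X$, $u\in K\cap\mathbb Z^d$ and $u\equiv\sigma(x)\pmod p$, subject to
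$$\sum_u\mu(x,u)=1\ \text{ for all }x,\qquad\sum_x\mu(x,u)(\sigma(x)-u)=0\ \text{ for all }u.$$
Such weights exist, since we can put $\mu(x,\sigma(x))=1$. Choose them to minimize $\sum\mu(x,u)\|u\|^2$.

Suppose that distinct points $u\equiv u'\pmod{2p}$ both carry weight. Subtract from $\mu(\cdot,u)$ and $\mu(\cdot,u')$ small multiples of themselves, of equal total weight, and add both to $\mu(\cdot,(u+u')/2)$. The midpoint is an integer point congruent to $u$ modulo $p$. So the conditions still hold, while the objective decreases.

Hence at most $(2p)^d$ points carry weight, and some point $u$ carries at least $|X|/(2p)^d$. Normalize $\mu(\cdot,u)$ to a distribution $\nu$. Under $\nu$ the mean of $\sigma$ is $u$. Since $\mu\le1$, every $Y\subseteq X$ satisfies $|Y|\ge\nu(Y)|X|/(2p)^d$.

Let $K_0=\operatorname{conv}\sigma(\operatorname{supp}\nu)$ have dimension $j\le d$. If $j=0$, take $Y=\operatorname{supp}\nu$ and $\omega=u$. Otherwise we measure volume in dimension $j$. For $y\in K_0$, let $v(y)$ be the volume of $(K_0-y)\cap(y-K_0)$. The function $v^{1/j}$ is concave by the Brunn–Minkowski inequality, and $u$ is in the relative interior of $K_0$. So there is an affine function $g$ with $g(u)=1$ and $(v(y)/v(u))^{1/j}\le g(y)$ on $K_0$. In particular, $g\ge0$ on $K_0$.

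Let $A=\{y\in K_0:g(y)\le2\}$. Markov's inequality gives $\nu(\sigma\in A)\ge1/2$. Writing a pair of points of $A$ as $(y+w,y-w)$ gives
$$\operatorname{vol}(A)^2\le2^j\int_Av(y)\,dy\le4^jv(u)\operatorname{vol}(A).$$
Let $B=(K_0-u)\cap(u-K_0)$, so that $\operatorname{vol}(A)\le4^j\operatorname{vol}(B)$. Since $g(u+w)+g(u-w)=2$, we also have $u+B\subseteq A$.

Take a maximal family of disjoint sets $y+B/(4p)$ with $y\in A$. They lie in $A+(A-u)/(4p)$, which has volume at most $2^j\operatorname{vol}(A)$. So there are at most $(32p)^j$ of them. By maximality, the corresponding sets $y+B/(2p)$ cover $A$. One of these sets therefore contains $\sigma(Y)$ for some $Y\subseteq\operatorname{supp}\nu$ with $\nu(Y)\ge\frac12(32p)^{-d}$. This $Y$ has the claimed size.

Fix $x_0\in Y$, and put $\omega=\sigma(x_0)+(u-\sigma(x_0))/p\in\mathbb Z^d$. For $x\in Y$, the point $y_x=u+(p-1)(\sigma(x_0)-\sigma(x))$ lies in $u+B\subseteq K$. Finally, $\omega=(1-1/p)\sigma(x)+y_x/p$. □

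### 5.2 Finding Patterns

Let $V_1,\dots,V_r$ be disjoint sets of size $n_0$, and let $\Omega=V_1\times\dots\times V_r$. A *perfect matching* is a set of $n_0$ pairwise disjoint tuples of $\Omega$.

A *pattern* is a hypergraph with $r$ vertex classes in which each edge has one vertex from each class. A *placement* $\varphi$ maps class $i$ into $V_i$ for every $i$, and so it maps edges to tuples.

The next lemma is a counting form of dependent random choice; compare Conlon et al. (2009). We use the inequality of Finner (1992): if $g_u$ are nonnegative functions of independent variables, and each variable affects at most $\Delta$ of them, then $\mathbb E\prod_ug_u^{1/\Delta}\le\prod_u(\mathbb Eg_u)^{1/\Delta}$.

**Lemma 5** *For all $r,\Delta\ge1$ there is $C$ such that the following holds. Let $H$ be a pattern with at most $h$ vertices and degrees at most $\Delta$, possibly with repeated edges. Let $G\subseteq\Omega$ have density $\theta>0$. Then a uniformly random placement maps all edges of $H$ into $G$ with probability at least $(\theta/2)^{Ch}$.*

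*Proof.* We use induction on $r$. For $r=1$ the probability is at least $\theta^h$.

For $r>1$, obtain $H'$ by removing class $r$ and shortening every edge. For $a\in V_r$, let $G_a$ be the set of $(r-1)$-tuples that $a$ completes to a member of $G$. Let $\psi$ be a random placement of $H'$. For $u$ in class $r$, let $A_u$ be the set of $a$ such that $\psi$ maps all the shortened edges at $u$ into $G_a$. Put $\delta_u=|A_u|/n_0$. The probability in question is $\mathbb E\prod_u\delta_u$.

Let $g_u^a=\mathbf1[a\in A_u]/\delta_u$, where $0/0=0$. The average of $\mathbb Eg_u^a$ over $a$ is at most 1. For at least a $\theta/2$ fraction of the $a$, the set $G_a$ has density at least $\theta/2$. For one such $a$, the average of $\mathbb Eg_u^a$ over $u$ is at most $2/\theta$. By the AM–GM inequality, $\prod_u\mathbb Eg_u^a\le(2/\theta)^h$.

By induction, $\psi$ maps all edges of $H'$ into $G_a$ with probability $\pi\ge(\theta/4)^{C'h}$. On this event, $\prod_u\delta_ug_u^a=1$. The inequalities of Hölder and Finner give
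$$\pi^{\Delta+1}\le\Big(\mathbb E\prod_u\delta_u\Big)\Big(\mathbb E\prod_u(g_u^a)^{1/\Delta}\Big)^{\Delta}\le\Big(\mathbb E\prod_u\delta_u\Big)(2/\theta)^h.$$
Thus $C=2C'(\Delta+1)+1$ suffices. □

We now show that a large set of perfect matchings accommodates all matchings of a pattern under a single placement.

**Lemma 6** *For all $r,\Delta$ and $\varepsilon\in(0,1)$ there is $C$ such that the following holds. Let $L\ge2$, and let $Y$ be a set of at least $(n_0^{r-1}/L)^{n_0}$ perfect matchings. Let $H$ be a pattern with $h\le n_0/L^C$ vertices and degrees at most $\Delta$. Then there are a placement $\varphi$ and a set $E_0$ of edges of $H$ such that*

1. *$\varphi$ is injective on the union of the edges in $E_0$, and*
2. *every matching $\Gamma$ of $H$ has a subset $\Gamma'\subseteq\Gamma\cap E_0$ such that $|\Gamma\setminus\Gamma'|\le\varepsilon h$ and $\varphi(\Gamma')$ is contained in a member of $Y$.*

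*Proof.* Put $D=n_0^{r-1}$ and $\tau=(4L)^{-n_0}$. While some set $T$ of tuples lies in at least one but fewer than $\tau D^{n_0-|T|}$ members of $Y$, delete those members. Each $T$ is used at most once. Its tuples have distinct first coordinates, so there are at most $\binom{n_0}jD^j$ such sets of size $j$. Hence at most $2^{n_0}\tau D^{n_0}<|Y|$ members are deleted.

Call $T$ *alive* if it lies in a remaining member. Let $U(T)$ be the union of the remaining members that contain $T$. This set can only shrink as $T$ grows, and adding a tuple of $U(T)$ to $T$ keeps $T$ alive.

Suppose that $T$ is alive and $j=n_0-|T|\ge n_0/2$. A member containing $T$ is determined by its tuples at the $j$ unused nodes of $V_1$. The AM–GM inequality gives $\tau D^j\le(|U(T)|/j)^j$, and so
$$|U(T)|\ge|\Omega|/(32L^2).\tag{10}$$

Let $\eta=2h/n_0$, and start with $T_0=\emptyset$. While there is an alive $T\supseteq T_0$ with $|T\setminus T_0|\le h$ and $|U(T_0)\setminus U(T)|>\eta|\Omega|$, replace $T_0$ by $T$. This happens fewer than $1/\eta$ times, so at the end $|T_0|\le n_0/2$. Put $G=U(T_0)$. By (10) and Lemma 5, a uniformly random placement $\varphi$ maps all edges into $G$ with probability at least $(64L^2)^{-C'h}$, where $C'$ depends only on $r$ and $\Delta$.

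We compare this with the probabilities of two kinds of failure for a uniformly random placement. First, order the vertices of $H$, and call a vertex *late* if its image is also the image of an earlier vertex. Given the earlier images, this has probability at most $\eta$.

Second, fix a matching $\Gamma$ and scan its edges, starting from $T=T_0$. Add $\varphi(e)$ to $T$ whenever $\varphi(e)\in U(T)$. Call $e$ *lost* if $\varphi(e)\in G\setminus U(T)$. The edges of $\Gamma$ are disjoint, so their images are independent and uniform in $\Omega$. By the choice of $T_0$, each edge is lost with conditional probability at most $\eta$.

There are at most $2^{\Delta h}$ matchings. Therefore the probability that at least $\varepsilon h/2$ vertices are late, or that some matching loses at least $\varepsilon h/2$ edges, is at most
$$(2^{\Delta h}+1)\,2^h\eta^{\varepsilon h/2}.$$
Since $\eta\le2L^{-C}$, this is less than $(64L^2)^{-C'h}$ for large $C$. So some $\varphi$ maps every edge into $G$ and has neither kind of failure.

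Let $E_0$ consist of the edges with no late vertex. Let $\Gamma'$ consist of the edges of $\Gamma\cap E_0$ that are not lost. Their images belong to the final set $T$, which is alive. Each late vertex lies in at most one edge of $\Gamma$, so $|\Gamma\setminus\Gamma'|\le\varepsilon h$. □

### 5.3 Linear Relaxations of Parity Checks

We need an exponential lower bound for linear programs that approximate systems of parity checks. Bounds of this kind were recently proved, even for semidefinite programs, by Kothari and Lin (2026) and in arXiv:2612.35578. The former work uses the noise operator, and the latter uses bounded independence. Approximation by low-degree squares goes back to Lee et al. (2015). The smoothing of Gram factors below is modeled on the approach of OpenAI (2026) to matchings. We claim no novelty for this subsection, but we prove the exact form that we use.

For a positive integer $t$, put
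$$\rho=2^{-22},\qquad\kappa=256/\rho^2,\qquad M=\kappa t,\qquad D=\rho t/320.$$
For $b\in\{\pm1\}^M$, let $\chi_S(b)=\prod_{j\in S}b_j$. The operator $T_\rho$ multiplies the coefficient of $\chi_S$ by $\rho^{|S|}$. Functions carry the $L_2$ norm of the uniform distribution, and matrices carry the Frobenius norm.

**Lemma 7** *For every $f\ge0$ on $\{\pm1\}^M$ there is a polynomial $g\ge0$ of degree at most $2D$ with $\|T_\rho f-g\|^2\le2e^{-D/4}\|f\|^2$.*

*Proof.* Let $\lambda=1/(2\rho^2)$. We first show, by induction on the number of coordinates, that there is a positive semidefinite matrix $G$ with
$$T_\rho f=\sum_{S,T}G_{ST}\,\lambda^{-(|S|+|T|)/2}\chi_S\chi_T,\qquad\|G\|\le\|f\|.\tag{11}$$
With no coordinates, take $G=f$. Otherwise, let $G_\pm$ be the matrices for the two restrictions of $f$ in its last coordinate. Put $G_0=(G_++G_-)/2$, $G_1=(G_+-G_-)/2$ and $A_\pm=G_0\pm\rho G_1$. The matrices $A_\pm$ represent the two restrictions of $T_\rho f$.

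We claim that $A_\pm=(I\pm\Lambda)P(I\pm\Lambda)$ for some $P\succeq0$ and some symmetric $\Lambda$ with eigenvalues in $[-\rho,\rho]$. Suppose first that $G_\pm$ are positive definite. Then
$$X=A_-^{-1/2}\big(A_-^{1/2}A_+A_-^{1/2}\big)^{1/2}A_-^{-1/2}$$
is positive definite and satisfies $XA_-X=A_+$. Take $\Lambda=(X-I)(X+I)^{-1}$ and $P=(X+I)A_-(X+I)/4$. The two identities follow.

Evaluate $\pm(A_+-A_-)\preceq\rho(A_++A_-)$ at an eigenvector of $X$ with eigenvalue $x$. This gives $|x^2-1|\le\rho(x^2+1)$, and hence $|x-1|/(x+1)\le\rho$. The singular case follows by taking a limit, since $\Lambda$ is bounded and $0\preceq P\preceq G_0$.

The matrix
$$G=\begin{pmatrix}P&\sqrt\lambda\,P\Lambda\\ \sqrt\lambda\,\Lambda P&\lambda\,\Lambda P\Lambda\end{pmatrix}$$
is positive semidefinite and satisfies the identity in (11). From $P+\Lambda P\Lambda=G_0$ we get $\|P\|\le\|G_0\|$. From $P\Lambda+\Lambda P=\rho G_1$ and $\operatorname{tr}(\Lambda P\Lambda P)\ge0$ we get $2\|P\Lambda\|^2\le\rho^2\|G_1\|^2$. Also $\|\Lambda P\Lambda\|\le\rho\|P\Lambda\|$. Therefore
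$$\|G\|^2\le\|G_0\|^2+\Big(\frac12+\frac18\Big)\|G_1\|^2\le\frac{\|G_+\|^2+\|G_-\|^2}2\le\|f\|^2.$$
This proves (11).

Let $g$ be the part of the sum in (11) with $|S|,|T|\le D$. It is nonnegative because principal submatrices of $G$ are positive semidefinite. Put $\mu=M/\lambda^2$, and note that $\mu\le D/8$. By two applications of Cauchy–Schwarz, the squared coefficient of $\chi_U$ in $T_\rho f-g$ is at most $\sum_{S\triangle T=U}G_{ST}^2$ times
$$2\Big(\sum_{|S|>D}\lambda^{-2|S|}\Big)^{1/2}\Big(\sum_T\lambda^{-2|T|}\Big)^{1/2}\le2\big(e^{-D+e\mu}\big)^{1/2}e^{\mu/2}\le2e^{-D/4}.$$
Summing over $U$ completes the proof. □

A *check* is a product of some coordinates of $x\in\{\pm1\}^{6t}$.

**Lemma 8** *There are checks $c_1,\dots,c_M$ such that each check involves six coordinates, each coordinate occurs in $\kappa$ checks, and no nonempty set of at most $4D$ of the checks has a constant product.*

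*Proof.* Divide the coordinates into six groups of size $t$. For each group independently, assign its coordinates to the checks by a uniformly random $\kappa$-to-one map $[M]\to[t]$.

A product of $s$ checks is constant only if $s$ is even and each map takes at most $s/2$ values on them. For one map, this has probability at most $\binom t{s/2}(s/2t)^s\le(es/2t)^{s/2}$. For $s\le4D=t/(5\sqrt\kappa)$, the expected number of such sets is therefore at most
$$(e\kappa t/s)^s(es/2t)^{3s}\le(7/25)^s.$$
These bounds sum to less than 1. □

Fix such checks, and write $c(x)=(c_1(x),\dots,c_M(x))$. For uniform $x$, every polynomial of degree at most $4D$ has the same mean at $c(x)$ as at a uniform point of $\{\pm1\}^M$.

**Lemma 9** *Let $q(x)$, for $x\in\{\pm1\}^{6t}$, be points of a polyhedron defined by equations and $R$ inequalities, where $1\le R\le\frac12e^{D/12}$. There are $b\in\{\pm1\}^M$ and real numbers $\alpha_x$ with sum 1 such that $\sum_x\alpha_xq(x)$ lies in the polyhedron and*
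$$\max_x\langle b,c(x)\rangle\le\rho M/4,\qquad\sum_x\alpha_x\langle b,c(x)\rangle\ge\rho M/2.$$

*Proof.* The hypothesis implies $D\ge1$. Let
$$W(b,x)=\sum_{|S|\le2D}\rho^{|S|}\chi_S(b)\chi_S(c(x)).$$
By Lemma 8, $\mathbb E_xW(b,x)=1$ and $\mathbb E_x[W(b,x)\langle b,c(x)\rangle]=\rho M$ for every $b$.

Let $s_i(x)$ be the slack of inequality $i$ at $q(x)$, and let $x_i$ maximize it. If $s_i$ is identically zero, the inequality holds at every affine combination of the $q(x)$. Otherwise, scale it so that $s_i(x_i)=1$, and put $u_i(b)=\mathbb E_x[W(b,x)s_i(x)]$.

Apply Lemma 7 to $f=\max(-u_i,0)$ to obtain $g$. Let $\tilde f$ be the part of $T_\rho f$ of degree at most $2D$. Then
$$\|f\|^2=-\mathbb E_b[fu_i]=-\mathbb E_x\big[s_i(x)\tilde f(c(x))\big]\le\mathbb E_x\big[s_i(x)(g-\tilde f)(c(x))\big]\le\|g-\tilde f\|.$$
The last step uses Cauchy–Schwarz, $0\le s_i\le1$, and the fact that $(g-\tilde f)^2$ has degree at most $4D$. Since $\|g-\tilde f\|\le\|g-T_\rho f\|$, we get $\|f\|^2\le2e^{-D/4}$.

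Choose $b$ uniformly. By Markov's inequality, some $u_i(b)$ is below $-1/R$ with probability at most $2R^3e^{-D/4}\le1/4$. By Hoeffding's inequality, $\max_x\langle b,c(x)\rangle>\rho M/4$ with probability at most $2^{6t}e^{-8t}<1/8$. By symmetry, $\sum_i\langle b,c(x_i)\rangle<0$ with probability at most $1/2$. Take $b$ outside these three events, and put
$$\alpha_x=\frac12\Big(2^{-6t}W(b,x)+\frac{|\{i:x_i=x\}|}R\Big).$$
At $\sum_x\alpha_xq(x)$, the slack of each scaled inequality $i$ is at least $(u_i(b)+1/R)/2\ge0$. The other claims follow from the choice of $b$. □

### 5.4 The Bound

We translate the checks into a pattern $H$ with $r=\kappa+2$ classes. Write $i\sim j$ if coordinate $i$ occurs in check $j$. By König's edge-coloring theorem, these incidences can be colored with $1,\dots,\kappa$ so that incidences sharing a coordinate or a check get different colors. The vertices of $H$ are as follows.

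- Class 1 has an *owner* for each coordinate and each check.
- Class 2 has the *options*. Coordinate $i$ has the options $(i,s)$ with $s=\pm1$. Check $j$ has an option $(j,a)$ for each assignment $a$ of signs to its six coordinates.
- Each incidence $i\sim j$ gives two *elements* $(i,j,\pm1)$. Their class is 2 plus the color of the incidence.

Each option has one edge, which contains the option and its owner. The edge of $(i,s)$ also contains $(i,j,s)$ for all $j\sim i$. The edge of $(j,a)$ also contains $(i,j,-a_i)$ for all $i\sim j$, and a new private vertex in each remaining class.

The degrees are at most 64, and the number of vertices is $h=C_0t$ for an absolute constant $C_0$. For every $x$, the edges of the options $(i,x_i)$ and $(j,x|_j)$ form a matching $\Gamma_x$ that contains each of the $12M$ elements.

A *flag* is a pair $(u,e)$ of an element $u$ and an edge $e\ni u$. A set of flags is *consistent* if no element occurs in it twice and no two distinct edges occurring in it have the same owner. Let $\gamma(x)$ be the indicator vector of the flags whose edges are in $\Gamma_x$.

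For $b\in\{\pm1\}^M$, define weights $w_b$ as follows. A flag on the edge of $(j,a)$ has weight $2+\frac16b_j\prod_{i\sim j}a_i$. Every other flag has weight 2. Then
$$\langle w_b,\gamma(x)\rangle=24M+\langle b,c(x)\rangle.\tag{12}$$

**Lemma 10** *Every consistent set of flags has weight at most $24M+\max_x\langle b,c(x)\rangle$.*

*Proof.* Let $x_i$ be the sign of the option used for coordinate $i$, chosen arbitrarily if none is used. Consider the twelve elements of check $j$. If all of them occur, then each $(i,j,-x_i)$ is paired with the edge used for $j$. That edge therefore belongs to the option $(j,x|_j)$, and the twelve flags have weight $24+b_jc_j(x)$. Otherwise the flags of these elements have weight at most $22+1\le24+b_jc_j(x)$. Sum over $j$. □

**Theorem 3** *There are absolute constants $c_0,\delta>0$ with the following property. Whenever $2\le k\le n/2$, there are candidate lists with $F=O(n^3)$ such that, for $2\le m\le2^{\delta n}$, every formulation of size at most $m$ has at least*
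$$c_0\,n\log(n/\log m)$$
*integer variables. The same holds when all parent sets of size at most $k$ are candidates.*

*Proof.* The last claim follows from the first by setting the variables of all other parent sets to zero. Since $n\ge1/\delta$, we may assume that $n\ge4r$.

*The lists.* Choose disjoint sets $U,V_1,\dots,V_r\subseteq N$ with $|U|=k$ and $|V_i|=n_0=\lfloor(n-k)/r\rfloor\ge n/(4r)$. A node of $V_2$ has the single candidate $U$. A node of $V_3\cup\dots\cup V_r$ has the candidates $\emptyset$ and $\{v_1,v_2\}$, for all $v_1\in V_1$ and $v_2\in V_2$. Every other node has the single candidate $\emptyset$.

In a feasible DAG, each $v_1\in V_1$ is a co-parent of at most one node of $V_2$. Indeed, suppose it were a co-parent of both $v_2$ and $v_2'$. Contracting the moral edge $v_1v_2$ would give a clique on the $k+2$ nodes of $U\cup\{v_2,v_2'\}$.

On the other hand, every perfect matching $y$ of $V_1\times\dots\times V_r$ gives a feasible DAG $A(y)$. In each tuple $(v_1,\dots,v_r)$ of $y$, let $v_3,\dots,v_r$ take the parent set $\{v_1,v_2\}$. To decompose the moralized graph, attach to a central bag $U$, for each tuple, the path of bags
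$$U\cup\{v_2\},\ \{v_1,v_2,v_3\},\ \dots,\ \{v_1,v_2,v_r\}.$$
The remaining nodes are isolated.

*Fixing the integer variables.* Consider a formulation of size at most $m$ with $d$ integer variables. For each perfect matching $y$, choose a solution $q_y$ with $z=z^{A(y)}$. Apply Lemma 4 to the integer parts of these solutions, with $p=384/\rho$. We obtain $\omega$ and $Y$. As there are $(n_0!)^{r-1}$ perfect matchings,
$$|Y|\ge(n_0^{r-1}/L)^{n_0},\qquad\text{where }L=2e^r(64p^2)^{d/n_0}.$$

Let $Q$ be the polyhedron obtained by fixing the integer variables to $\omega$. Every point of $Q$ is a solution. For each $y\in Y$, Lemma 4 gives a point $\tilde q_y=(1-1/p)q_y+q'/p$ of $Q$, where $q'$ is a convex combination of the chosen solutions. In particular, the $z$-part of $\tilde q_y$ is at least $(1-1/p)z^{A(y)}$ in every coordinate.

*Placing the pattern.* Let $t=\lceil C_1\log m\rceil$ for a large absolute constant $C_1$, and construct $H$ for this $t$. Let $C$ be the constant of Lemma 6 for $\Delta=64$ and $\varepsilon=\rho/(32C_0)$. Suppose, for a contradiction, that $h\le n_0/L^C$. Take $\varphi$ and $E_0$ from that lemma.

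For a flag $(u,e)$ with $e\in E_0$, let $\zeta_{ue}$ denote the variable $z_{Sv}$, where $v=\varphi(u)$ and $S$ consists of the images of the owner and the option of $e$. For $e\notin E_0$, put $\zeta_{ue}=0$.

In a feasible DAG, the flags with $\zeta_{ue}=1$ form a consistent set. This holds because $\varphi$ is injective on the union of $E_0$, each node has one parent set, and each node of $V_1$ has at most one co-parent. By Lemma 10, every $q\in Q$ and every $b$ satisfy
$$\langle w_b,\zeta(q)\rangle\le24M+\max_x\langle b,c(x)\rangle.\tag{13}$$

For each $x$, choose $y(x)\in Y$ containing $\varphi(\Gamma_x')$. At the point $\tilde q_{y(x)}$ we have $\zeta\ge0$, and $\zeta_{ue}\ge1-1/p$ whenever $e\in\Gamma_x'$. An edge has at most $\kappa$ flags. So the vector $\xi(x)=\max(\gamma(x)-\zeta(\tilde q_{y(x)}),0)$ has coordinate sum at most
$$12M/p+\kappa\varepsilon h=\rho M/16.$$

*The contradiction.* All the points $(\tilde q_{y(x)},\gamma(x),\xi(x))$ lie in the polyhedron
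$$\Big\{(q,\gamma,\xi):\ q\in Q,\ \ \xi\ge0,\ \ \xi\ge\gamma-\zeta(q),\ \ \sum_{u,e}\xi_{ue}\le\rho M/16\Big\}.$$
It has at most $m+O(t)$ inequalities, which is at most $\frac12e^{D/12}$ if $C_1$ is large. Lemma 9 gives $b$ and an affine combination $(q^*,\gamma^*,\xi^*)$ of these points that lies in the polyhedron.

By (12), $\langle w_b,\gamma^*\rangle\ge24M+\rho M/2$. All weights lie in $[0,3]$, so
$$\langle w_b,\zeta(q^*)\rangle\ge24M+\frac{\rho M}2-\frac{3\rho M}{16}>24M+\frac{\rho M}4.$$
Since $\max_x\langle b,c(x)\rangle\le\rho M/4$, this contradicts (13).

We conclude that $L^C>n_0/h=\Omega(n/\log m)$. Taking logarithms gives
$$\frac d{n_0}\log(64p^2)\ge\frac1C\log\frac n{\log m}-O(1),$$
where all constants are absolute. If $\delta$ is small enough, the subtracted constant is at most half of the first term. The theorem follows. □

Theorems 2 and 3 together give the trade-off stated in the abstract.

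**Corollary 1** *Fix $k\ge2$, and let all parent sets of size at most $k$ be candidates. For $n^a\le m\le2^{\delta n}$, the least number of integer variables in a formulation of size at most $m$ is $\Theta(n\log(n/\log m))$.*

## 6 DISCUSSION

We have determined, up to a constant factor, how many integer variables are needed to learn a Bayesian network of fixed tree-width $k\ge2$. Binary variables attain the bound, so general integer variables save at most a constant factor. For constant $k$, one program of nearly linear size attains the optimal order of integer variables among all polynomial-size programs. The condition $k\ge2$ is necessary, because DAGs of tree-width one are branchings, and these have polynomial-size flow formulations with no integer variables.

The results are asymptotic, and the constants in the lower bound are far from practical. The lower bound concerns programs in which the scores enter only through the objective function.

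We have not run experiments, and a smaller program need not be solved faster. In particular, we make no claim about the strength of the linear relaxation of (1)–(9). Any inequality valid for the vectors $z^A$, such as the cluster constraints used by Parviainen et al. (2014), can be added to it without new integer variables. Whether this combination is competitive on real data remains to be tested.

## References

E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.

V. E. Beneš. Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal*, 43:1641–1656, 1964.

J. Berg, M. Järvisalo, and B. Malone. Learning optimal bounded treewidth Bayesian networks via maximum satisfiability. In *AISTATS*, 2014.

H. L. Bodlaender. A partial k-arboretum of graphs with bounded treewidth. *Theoretical Computer Science*, 209:1–45, 1998.

A. Cevallos, S. Weltge, and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In *SODA*, 2018. arXiv:1712.02176.

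D. Conlon, J. Fox, and B. Sudakov. Ramsey numbers of sparse hypergraphs. *Random Structures & Algorithms*, 35:1–14, 2009.

J.-P. Doignon. Convexity in cristallographical lattices. *Journal of Geometry*, 3:71–85, 1973.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20:1893–1901, 1992.

J. H. Korhonen and P. Parviainen. Exact learning of bounded tree-width Bayesian networks. In *AISTATS*, 2013.

P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

A. M. Macbeath. A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56:269–293, 1952.

S. Nie, D. D. Mauá, C. P. de Campos, and Q. Ji. Advances in learning Bayesian networks of bounded treewidth. In *NIPS*, 2014. arXiv:1406.1411.

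OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

P. Parviainen, H. S. Farahani, and J. Lagergren. Learning bounded tree-width Bayesian networks using integer linear programming. In *AISTATS*, 2014.

J. Schade, M. Sinha, and S. Weltge. Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. In *IPCO*, 2024. arXiv:2308.16711.

C. D. Thompson. Generalized connection networks for parallel processor intercommunication. *IEEE Transactions on Computers*, C-27:1119–1125, 1978.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* arXiv:2612.35578, 2026.

*Integer programming in deterministic singly exponential time.* arXiv:2612.22721, 2026.
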